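\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\xr}{x_{\mathrm{ref}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pos}{pos}

\title{Preparing Quantum Samples of Smooth Strongly Log-Concave Distributions from a Cold Start with $\tO(\kappa d^{1/4})$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

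\begin{document}
\maketitle

\begin{abstract}
The quantum sample of a density $\rho\propto e^{-f}$ on $\R^d$ is the pure state with wave function $\sqrt\rho$. We study its preparation when $f\in C^2(\R^d)$ is smooth and strongly convex with condition number $\kappa$. Childs, Li, Liu, Wang, and Zhang gave query bounds of $\tO(\kappa^{1/2}d)$ from a cold start and $\tO(\kappa^{1/2}d^{1/4})$ from a coherent warm start. We show that the dimension dependence $d^{1/4}$ needs no warm start. Given only an approximate minimizer of $f$, the quantum sample can be prepared to trace distance $\epsilon$ with $\kappa d^{1/4}\,\mathrm{polylog}(\kappa d/\epsilon)$ exact evaluation and gradient queries. The dependence on $\kappa$ is worse than before, but for bounded $\kappa$ the total cost is polynomially smaller than the $\sqrt d$ stages of simulated annealing. Our algorithm does not anneal. It converts a classical sample into a quantum sample by running Hamiltonian Monte Carlo coherently and discarding the momenta. The main technical step is a simulation of the Hamiltonian flow, on the states that arise, at a cost proportional to $d^{1/4}$ and with no assumption on third derivatives.
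\end{abstract}

\section{Introduction}

A quantum computer can hold a probability distribution as a pure state whose amplitudes are the square roots of the probabilities. This state is called a quantum sample, or \emph{qsample}. Measuring it gives an ordinary sample, but it can do more. Quantum walk search starts from a qsample, nondestructive mean estimation reuses one many times, and two of them can be compared with a swap test.

Qsamples are also harder to produce than samples. Running a classical sampler in superposition leaves the output entangled with the random seed, and a general efficient way to erase the seed would place $\mathsf{SZK}$ inside $\mathsf{BQP}$ \cite{AT03}. The usual remedy is quantum simulated annealing \cite{WA08}, which moves through a sequence of qsamples with constant consecutive overlaps.

Childs, Li, Liu, Wang, and Zhang \cite{CLL22} applied this method to log-concave distributions. Their quantum Metropolis-adjusted Langevin algorithm (MALA) has a cost proportional to $d^{1/4}$ if it is handed a coherent warm start, and proportional to $d$ otherwise. Annealing cannot close this gap. The qsamples of two centered isotropic Gaussians with variance ratio $1+s\le 2$ have overlap $e^{-\Theta(ds^2)}$, so merely doubling the variance takes $\Omega(\sqrt d)$ stages. Meanwhile, classical high-accuracy samplers have reached $d^{1/4}$ and below from a cold start \cite{CCLZa,CCLZc}. This raises the question of whether coherence costs a factor of $\sqrt d$. We show that it does not.

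\paragraph{Formulation}
Throughout, $f\in C^2(\R^d)$ satisfies
\begin{align}\label{eq:class}
\mu I\preceq\nabla^2f(x)\preceq LI\qquad\text{for all }x\in\R^d,
\end{align}
where $0<\mu\le L$ are known, and $\kappa:=L/\mu$. No modulus of continuity is assumed for the Hessian. Let $\rho\propto e^{-f}$ be the associated probability density, and let $\ket\rho:=\sqrt\rho\in L^2(\R^d)$. The goal is to output a state within trace distance $\epsilon$ of $\proj\rho$. As in \cite{CLL22}, registers hold real numbers and $f$ is given by the exact oracles
\begin{align}\label{eq:oracles}
O_f\ket{x,y}=\ket{x,y+f(x)},\qquad O_{\nabla f}\ket{x,z}=\ket{x,z+\nabla f(x)}.
\end{align}
We count only queries. A \emph{cold start} is a classical point $\xr$ with $|\nabla f(\xr)|\le\sqrt{\mu d}$. The minimizer of $f$ is one such point.

\paragraph{Contributions}
Our main result removes the warm start without any loss in the power of $d$.

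\begin{theorem}[Main state preparation result]\label{thm:main}
Let $f$ satisfy \eqref{eq:class} and let $\epsilon\in(0,1/2)$. Given a cold start, a quantum algorithm outputs a state within trace distance $\epsilon$ of $\proj\rho$ using
\[
\kappa\,d^{1/4}\,\log^{O(1)}(2\kappa d/\epsilon)
\]
queries to the oracles \eqref{eq:oracles}.
\end{theorem}

It rests on a reduction from quantum sampling to classical sampling. The reduction takes a single sample and needs no access to the procedure that generated it.

\begin{theorem}[Main conversion result]\label{thm:convert}
Let $f$ satisfy \eqref{eq:class} and let $\delta\in(0,1/2)$. Given one classical sample whose law is within total variation distance $\beta$ of $\rho$, a quantum algorithm outputs a state within trace distance $\beta+\delta$ of $\proj\rho$ using
\[
O\big(\kappa\,d^{1/4}\,\delta^{-2}\log^4(2\kappa d/\delta)\big)
\]
queries to the gradient oracle.
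\end{theorem}

Table~\ref{tab:summary} compares these bounds with earlier ones. Its third row is not stated in \cite{CLL22}. We include it because it is the fair benchmark: it results from paying the warm-start cost at each of $\tO(\sqrt d)$ annealing stages. Up to logarithms, Theorem~\ref{thm:main} improves on this benchmark when $\kappa<d$, and on the cold-start bound of \cite{CLL22} when $\kappa<d^{3/2}$.

The results have two limitations. The dependence on $\kappa$ is linear, so annealing remains better when $\kappa>d$. Also, our algorithms discard registers. They produce copies of $\ket\rho$, but not a unitary that prepares $\ket\rho$ and resets its workspace. Appendix~\ref{app:related} discusses related work.

\begin{table}[ht]
\centering\footnotesize
\caption{Query complexity of preparing $\ket\rho$ to error $\epsilon$ under \eqref{eq:class}.}\label{tab:summary}
\smallskip
\begin{tabular}{llll}
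\toprule
Method & Input & Oracle & Complexity\\
\midrule
Quantum MALA \cite{CLL22} & coherent warm start & both & $\tO(\kappa^{1/2}d^{1/4})$\\
Quantum MALA with annealing \cite{CLL22} & cold start & both & $\tO(\kappa^{1/2}d)$\\
Annealing at the warm-start cost per stage & cold start & both & $\tO(\kappa^{1/2}d^{3/4})$\\
\midrule
Coherent HMC (Theorem~\ref{thm:convert}) & one classical sample & gradient & $\tO(\kappa d^{1/4}\epsilon^{-2})$\\
Coherent HMC with projection (Theorem~\ref{thm:main}) & cold start & both & $\tO(\kappa d^{1/4})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques}
The proof has three main ingredients.
\begin{itemize}[leftmargin=*]
\item \emph{Removing phases instead of moving mass (Lemmas~\ref{lem:dephase} and~\ref{lem:ideal}).} We treat a classical sample as a qsample that has been dephased by a sequence of Gaussian measurements, and undo these one at a time. Each measurement acts as an unknown linear phase. Hamiltonian Monte Carlo (HMC) carries this phase into the momentum registers, in all $d$ directions at once. That couplings of Markov chains can drive a system to a qsample is a known principle \cite{GKL06,TW25}. What we add is a version in which the position and momentum are exactly stationary at all times, and the phase has a random direction and a bounded size. The simulation below depends on these properties.

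\item \emph{A noisy copy of the force (Lemma~\ref{lem:small}).} The flow cannot be approximated by a few steps of an ordinary integrator, because the resulting errors would be present in the output state. We store a Gaussian-blurred copy of the gradient in an extra register and use it as the force for a time $\tau$, which requires no further queries. The corrections that restore the true dynamics move the state along a path of length only $O(\tau^2\sqrt d)$. This relies on a cancellation between two larger terms and allows $\tau\approx d^{-1/4}$.

\item \emph{Paying for path length (Lemma~\ref{lem:amortize}).} There are many corrections, and each calls the oracle. With a transducer \cite{BY23,BJY24}, we implement them at a cost governed by how far they move the state, independently of their number.
\end{itemize}

\paragraph{Open questions}
\begin{itemize}[leftmargin=*]
\item Can a cold start achieve $\tO(\kappa^{1/2}d^{1/4})$? Our argument needs trajectories to contract, which is stronger than rapid mixing.
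\item Is $d^{1/4}$ optimal for qsamples? We prove no lower bound. Classical samples need only $d^{o(1)}$ queries when $\kappa=2$ and the accuracy is constant \cite{OAI26}.
\item Can the algorithm be implemented with $\tO(d)$ elementary gates per query? Our transducer makes many inexpensive moves between consecutive queries.
\end{itemize}

\section{Preliminaries}

\paragraph{Query model}
A register holding a vector in $\R^d$ has state space $L^2(\R^d)$. Operations that do not depend on $f$ are \emph{free}. They include Fourier transforms, linear changes of variables, and preparing or reflecting about a Gaussian state. The oracles are used in the usual way: compute values of $f$ or $\nabla f$, apply an operation controlled on the results, and uncompute.

A unitary is a \emph{diagonal query} if, after conjugation by a free unitary, it is multiplication by $e^{i\varphi}$ for a real function $\varphi$ that can be evaluated with $O(1)$ queries. Our examples are \emph{shears} $w\gets w+s$, where $w$ is one register and $s$ is computed from the other registers with $O(1)$ queries. After a Fourier transform from $w$ to $p$, a shear is multiplication by $e^{-ip\cdot s}$.

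\paragraph{Notations}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ and operator norms. The standard Gaussian density on $\R^d$ is $\gamma$. The trace distance is $D(\sigma,\sigma'):=\frac12\|\sigma-\sigma'\|_1$. For pure states it is at most the distance between the state vectors. Total variation distance also takes values in $[0,1]$. The notation $\tO$ hides powers of $\log(2\kappa d/\epsilon)$, and $C$ is a universal constant whose value may change. Rescaling $x$ is free, so we may assume $L=1$ and $\mu=1/\kappa$ when convenient.

The Hamiltonian flow $\Phi_t$ on $\R^{2d}$ solves $\dot x=v$, $\dot v=-\nabla f(x)$. It is $C^1$, and it preserves both volume and the density $\rho(x)\gamma(v)$. Hence
\begin{align}
\mathcal U_t\psi:=\psi\circ\Phi_{-t}
\end{align}
is unitary on $L^2(\R^{2d})$ and fixes $\sqrt{\rho\gamma}$. We write $\pos(x,v):=x$.

\section{Quantum Algorithm for Converting a Sample into a Qsample}

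This section outlines the proof of Theorem~\ref{thm:convert}. We assume \eqref{eq:class} with $L=1$.

\paragraph{Coherent Hamiltonian Monte Carlo}
Let $X\sim\rho$ and $Y\sim\N(X,\mu^{-1}I)$. Suppose we hold the qsample of the posterior of $X$ given $Y$, and then forget $Y$. The resulting mixed state equals the average of the pure states $e^{i\xi\cdot x}\sqrt{\rho(x)}$ over $\xi\sim\N(0,\frac\mu4I)$. So the only obstacle to having $\ket\rho$ is an unknown phase.

One \emph{round} of coherent HMC appends a momentum register in the state $\sqrt\gamma$ and applies $\mathcal U_{1/2}$. After $n$ rounds the phase is $\xi\cdot\Gamma_n$, where $\Gamma_n$ is the initial position, expressed as a function of the final position and the outgoing momenta. Since HMC contracts when run backward, $\Gamma_n$ soon depends almost entirely on the momenta, which we discard.

\begin{lemma}[Informal version of Lemma~\ref{lem:ideal}]
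Starting from the mixed state above, $O(\kappa\log(d/\delta))$ exact rounds leave the position register within trace distance $\delta$ of $\proj\rho$.
\end{lemma}

\paragraph{Simulating the flow}
We cut each round into blocks of duration $\tau\approx d^{-1/4}$. During a block, an extra register $g$ holds a Gaussian wave packet of width $\tau$, centered near the gradient at the start of the block. Motion under the force $-g$ is free. Two families of small shears correct it: one supplies the missing force $g-\nabla f(x)$, and the other keeps the center of the packet equal to an explicit function of the current $(x,v)$. The second family lets us erase $g$ when the block ends. We choose a time step so small that its error is negligible, and use the transducer to avoid paying for each step.

\begin{theorem}[Informal version of Theorem~\ref{thm:stage}]
The dephasing caused by one Gaussian measurement of precision $\mu$ can be undone, up to trace distance $\delta$, with $O(\kappa d^{1/4}\delta^{-2}\log(d/\delta))$ gradient queries.
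\end{theorem}

\paragraph{Forgetting observations one at a time}
From the sample $X$ we generate observations whose precisions double. After logarithmically many, the posterior is nearly a known Gaussian, so its qsample is easy to prepare. We then forget the observations in reverse order. At each stage, the precision of the forgotten observation equals the strong convexity of the remaining posterior, so the theorem above applies. This is Algorithm~\ref{alg:convert}. The proofs are in Appendix~\ref{app:convert}.

\begin{algorithm}[ht]
\KwInput{Gradient oracle, parameters $\mu,L,\delta$, a classical sample $X$}
\KwOutput{A state close to $\proj\rho$}
$\ell\gets\lceil\log_2(1+2\kappa d/\delta^2)\rceil$ and $m_k\gets2^k\mu$ for $0\le k<\ell$\\
Draw $Y_k\sim\N(X,m_k^{-1}I)$ independently for $0\le k<\ell$\\
Prepare the qsample of the Gaussian density $q(x)\propto\exp(-\frac12\sum_{k<\ell}m_k|x-Y_k|^2)$\\
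\For{$k\gets\ell-1,\dots,0$}{
Let $f_k(x):=f(x)+\frac12\sum_{i<k}m_i|x-Y_i|^2$\\
Apply the channel of Theorem~\ref{thm:stage} for $f_k$, with Hessian bounds $(m_k,\kappa m_k)$ and error $\delta/(2\ell)$
}
\caption{\textsc{SampleToQsample}}\label{alg:convert}
\end{algorithm}

\section{Quantum Algorithm for High-Accuracy Preparation}

The cost in Theorem~\ref{thm:convert} is polynomial in $1/\delta$. We therefore use it only to reach constant fidelity, and then measure whether the state is $\ket\rho$. We have no control over the erroneous part of the state, so the measurement has to be accurate on every input.

\begin{theorem}[Informal version of Theorem~\ref{thm:project}]
Under \eqref{eq:class}, the projector $\proj\rho$ can be implemented to operator-norm error $\epsilon$ with $\tO(\kappa^{1/2}d^{1/4})$ evaluation and gradient queries.
\end{theorem}

This is the warm-start cost of \cite{CLL22}. We obtain it from a quantum walk \cite{Sze04} for the proximal sampler, which has a true spectral gap. Algorithm~\ref{alg:main} combines the two parts, and Appendix~\ref{app:main} contains the proofs.

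\begin{algorithm}[ht]
\KwInput{Oracles \eqref{eq:oracles}, parameters $\mu,L,\epsilon$, a cold start $\xr$}
\KwOutput{A state within trace distance $\epsilon$ of $\proj\rho$}
\For{$O(\log(1/\epsilon))$ independent trials}{
Draw $X$ within total variation distance $1/4$ of $\rho$ (Lemma~\ref{lem:classical})\\
Run Algorithm~\ref{alg:convert} on $X$ with $\delta=1/4$\\
Apply the measurement of Theorem~\ref{thm:project} with error $\epsilon/C$, and return the state if it accepts
}
\Return an arbitrary state
\caption{\textsc{ColdStartQsample}}\label{alg:main}
\end{algorithm}

\appendix

\section{Related Work}\label{app:related}

\subsection{Classical MCMC methods}
Under \eqref{eq:class}, high-accuracy sampling takes $\tO(\kappa^{1/2}d^{1/4})$ gradient queries from a warm start \cite{CCLZb}. From a cold start, the bound $\tO(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ of \cite{CCLZa} was followed by a $d^{1/5}$ dependence in \cite{CCLZc}. For $\kappa=2$ and constant accuracy, the complexity lies between $\exp(\Omega(\log^{1/3}d))$ \cite{ZS26} and $d^{o(1)}$ \cite{OAI26}. These algorithms do not give qsamples, since their outputs remain correlated with their random seeds.

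We borrow several classical ideas. The contraction of ideal HMC at rate $1/\kappa$ is due to Chen and Vempala \cite{CV22}. The posteriors in Algorithm~\ref{alg:convert} form a discrete stochastic localization process \cite{Eld13}, and a similar sequence is used in \cite{CCLZa} to generate classical warm starts. The proximal sampler was introduced in \cite{LST21}. Fan, Yuan, and Chen \cite{FYC23} implemented its conditional step at step size about $1/(L\sqrt d)$ by comparing two Gaussian proposals. Lemma~\ref{lem:local} is a coherent form of their method.

\subsection{Quantum computing}
Annealing through $\tO(\sqrt d)$ qsamples underlies both \cite{CLL22} and the recent volume algorithm of \cite{Zha26}. Leng, Ding, Chen, and Lin \cite{LDCL25} prepare qsamples of continuous distributions from a warm start using the Witten Laplacian, and propose Lindblad dynamics for producing that warm start. Liu, Wang, and Ji \cite{LWJ26} obtain speedups for log-concave sampling with oracles that expose local structure.

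The closest precedent for our use of contraction is the work of Temme and Wocjan \cite{TW25}. They turn a coupling of a finite Markov chain into a quantum channel whose fixed point is the qsample, and bound its convergence through the coupling time. A related link between synchronization and quantum scattering appears in \cite{GKL06}. Lemma~\ref{lem:ideal} is a continuous-space relative of these results. They do not address the main difficulty here, which is to implement an exactly stationary coupling with few queries to $f$. Qsamples are prepared from classical samples in \cite{OBD18} by amplitude amplification, at a cost that can be polynomial in the size of the state space.

The unitary $\mathcal U_t$ is the Koopman operator of the flow; see \cite{Jos20} for its use in quantum simulation. The adversary method is known to convert fractional queries into discrete ones \cite{LMRSS11}. Lemma~\ref{lem:amortize} is a state-dependent statement of this kind, and its catalyst argument is that of \cite{BY23,BJY24}. Transducers are used in \cite{CAG26} to amortize quantum walks within an annealing algorithm.

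\section{Tools from Classical MCMC Algorithms}

In this appendix $L=1$ and $\mu=1/\kappa$.

\subsection{Moment bounds}

\begin{fact}\label{fact:moments}
Let $V\in C^2(\R^n)$ satisfy $\mu I\preceq\nabla^2V\preceq I$, and let $X,X'$ be independent with density proportional to $e^{-V}$. Then
\[
\E|\nabla V(X)|^2\le n,\qquad \E|\nabla V(X)|^4\le n(n+2),\qquad \E|X-X'|^2\le 2n/\mu .
\]
\end{fact}
The first two bounds follow from $\E[u\cdot\nabla V]=\E[\operatorname{div}u]$ with $u=\nabla V$ and $u=|\nabla V|^2\nabla V$. The third is the Poincar\'e inequality applied to the coordinates.

\begin{fact}[{\cite[Section 1.3]{Nua06} and \cite{Pis86}}]\label{fact:gauss}
Let $v\sim\gamma$. If $u\in C^1(\R^d;\R^d)$ has bounded Jacobian $J$, then
\begin{align}\label{eq:div}
\E\big(u(v)\cdot v-\tr J(v)\big)^2=\E|u(v)|^2+\E\tr\big(J(v)^2\big).
\end{align}
If $r\in C^1(\R^d)$ has a Lipschitz gradient, then for every real $\lambda$,
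\begin{align}\label{eq:pisier}
\E e^{\lambda(r(v)-\E r)}\le\E e^{\pi^2\lambda^2|\nabla r(v)|^2/8}.
\end{align}
\end{fact}

\subsection{Contraction of Hamiltonian Monte Carlo}
The following is the estimate of \cite{CV22}, with different constants. We include a proof.

\begin{lemma}\label{lem:contract}
For $|t|\le1/2$, the map $\Phi_t$ is $2$-Lipschitz. For each fixed $v$, the map $x\mapsto\pos\Phi_{-1/2}(x,v)$ is $\sqrt{1-\mu/32}$-Lipschitz.
\end{lemma}
\begin{proof}
The vector field $(v,-\nabla f(x))$ is $1$-Lipschitz and $e^{1/2}\le2$, which gives the first claim. For the second, replacing $v$ by $-v$ lets us run forward for time $T=1/2$. The derivative of the position in a unit direction $u_0$ satisfies
\[
u(t)=u_0-\int_0^t(t-s)H(s)u(s)\dd s,\qquad \mu I\preceq H(s)\preceq I .
\]
Let $P:=\int_0^T(T-s)\,u\cdot Hu\dd s$. Since $|Hu|^2\le u\cdot Hu$ and $\int_0^T(T-s)\dd s=1/8$, the Cauchy--Schwarz inequality gives, for $0\le t\le T$,
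\[
|u(t)-u_0|\le\int_0^T(T-s)|Hu|\dd s\le\sqrt{P/8}.
\]
Writing $u_0=u(s)-(u(s)-u_0)$ in the cross term, we get
\[
|u(T)|^2=1-2\int_0^T(T-s)\,u_0\cdot Hu\dd s+|u(T)-u_0|^2\le1-2P+\frac{2P}8+\frac P8\le1-P .
\]
Thus $P\le1$, so $|u(t)|\ge1/2$ throughout, and hence $P\ge\mu/32$.
\end{proof}

\subsection{The proximal sampler and one classical sample}
For $h>0$, let $\rho_y(x)\propto\exp(-f(x)-|x-y|^2/2h)$. A step of the \emph{proximal sampler} from $X$ draws $Y\sim\N(X,hI)$ and then a new point from $\rho_Y$.

\begin{lemma}[{\cite[Theorems 3 and 4]{CCSW22}}]\label{lem:prox}
Under \eqref{eq:class}, each step of the proximal sampler multiplies both $\KL(\cdot\|\rho)$ and $\chi^2(\cdot\|\rho)$ by at most $(1+\mu h)^{-2}$.
\end{lemma}

\begin{theorem}[{\cite[Theorem 1.3]{CCLZa}}]\label{thm:cclz}
Under \eqref{eq:class}, given a cold start and $0<\epsilon<1/4$, a classical algorithm samples within total variation distance $\epsilon$ of $\rho$ using $\tO(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ gradient queries in expectation.
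\end{theorem}

A standard reduction makes the dependence on $\kappa$ linear.

\begin{lemma}\label{lem:classical}
Under \eqref{eq:class}, given a cold start, $\tO(\kappa d^{1/4})$ gradient queries suffice on every run to sample within total variation distance $1/4$ of $\rho$.
\end{lemma}
\begin{proof}
Consider the proximal sampler with $h=1$ and $X_0\sim\N(\xr,I)$. By the log-Sobolev inequality, its initial $\KL$ divergence is at most
\[
\tfrac\kappa2\,\E|\nabla f(X_0)-(X_0-\xr)|^2\le2\kappa d .
\]
By Lemma~\ref{lem:prox} and Pinsker's inequality, it has error at most $1/16$ after $k=O(\kappa\log(2\kappa d))$ steps.

The potential of $\rho_y$ has Hessian between $I$ and $2I$. Gradient descent from $y$ finds a cold start for it with $O(\log(2+|\nabla f(y)|))$ queries. Along the exact chain the $\KL$ divergence never exceeds $2\kappa d$, so Talagrand's inequality and Fact~\ref{fact:moments} bound $\E|\nabla f(Y)|^2$ by a polynomial in $\kappa d$ at each step. With probability $15/16$, all $k$ values of $|\nabla f(Y)|$ are therefore below a fixed polynomial in $\kappa d$. We abort if one is not.

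Implement each step by Theorem~\ref{thm:cclz} with error $1/(16k)$. The expected total cost is $\tO(kd^{1/4})$, and we abort after $16$ times this bound. The four sources of error contribute at most $1/16$ each.
\end{proof}

\section{Quantum Algorithm for Converting a Sample into a Qsample: Details}\label{app:convert}

We first analyze exact coherent HMC, then show how to simulate it, and finally apply it to a sequence of posteriors. Until Theorem~\ref{thm:stage} we take $L=1$.

\subsection{Exact coherent HMC removes dephasing}
Let $\xi\sim\N(0,\frac\mu4I)$, and define
\begin{align}\label{eq:dephased}
\psi_\xi^{(0)}(x):=e^{i\xi\cdot x}\sqrt{\rho(x)},\qquad \sigma_\rho:=\E_\xi\,\proj{\psi_\xi^{(0)}}.
\end{align}

\begin{lemma}\label{lem:dephase}
Let $X\sim\rho$ and $Y\sim\N(X,\mu^{-1}I)$, and let $\nu_Y$ be the conditional density of $X$ given $Y$. Then $\E_Y\proj{\nu_Y}=\sigma_\rho$.
\end{lemma}
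\begin{proof}
Let $k$ be the density of $\N(0,\mu^{-1}I)$. By Bayes' rule, the left side has integral kernel
\[
\sqrt{\rho(x)\rho(x')}\int\sqrt{k(y-x)k(y-x')}\dd y=\sqrt{\rho(x)\rho(x')}\,e^{-\mu|x-x'|^2/8}.
\]
The last factor equals $\E_\xi e^{i\xi\cdot(x-x')}$.
\end{proof}

Round $k$ appends a register $v_k$ in the state $\sqrt\gamma$ and applies $\mathcal U_{1/2}$ to $(x,v_k)$. Since the flow preserves $\rho\gamma$, the state after $k$ rounds is
\begin{align}\label{eq:rounds}
\psi^{(k)}_\xi=e^{i\xi\cdot\Gamma_k(x,v_1,\dots,v_k)}\sqrt{\rho(x)\gamma(v_1)\cdots\gamma(v_k)},
\end{align}
where $\Gamma_0(x):=x$ and
\[
\Gamma_k(x,v_1,\dots,v_k):=\Gamma_{k-1}\big(\pos\Phi_{-1/2}(x,v_k),v_1,\dots,v_{k-1}\big).
\]
By Lemma~\ref{lem:contract}, $\Gamma_k$ is $e^{-k\mu/64}$-Lipschitz in $x$.

\begin{lemma}\label{lem:ideal}
On input $\sigma_\rho$, the state $\sigma$ of the position register after $n$ rounds satisfies $D(\sigma,\proj\rho)\le\frac12\sqrt d\,e^{-n\mu/64}$.
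\end{lemma}
\begin{proof}
Let $x,x'\sim\rho$ and $\mathbf v\sim\gamma^{\otimes n}$ be independent. By \eqref{eq:rounds} and Fact~\ref{fact:moments},
\begin{align*}
\langle\rho|\sigma|\rho\rangle=\E\,e^{i\xi\cdot(\Gamma_n(x,\mathbf v)-\Gamma_n(x',\mathbf v))}
&=\E\,e^{-\mu|\Gamma_n(x,\mathbf v)-\Gamma_n(x',\mathbf v)|^2/8}\\
&\ge1-\frac\mu8\,e^{-n\mu/32}\cdot\frac{2d}\mu .
\end{align*}
Now use $D(\sigma,\proj\rho)\le(1-\langle\rho|\sigma|\rho\rangle)^{1/2}$.
\end{proof}

We also need the form of the state during a round. Write $v$ for the active momentum and regard the other momenta as parameters. By Lemma~\ref{lem:contract}, the state at every time within a round is
\begin{align}\label{eq:form}
e^{i\xi\cdot\Gamma(x,v)}\sqrt{\rho(x)\gamma(v)},\qquad\text{where $\Gamma$ is $C^1$, $2$-Lipschitz, and independent of $\xi$.}
\end{align}
All estimates below are uniform in the other momenta, so we omit them from the notation.

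\subsection{Amortizing small queries}

\begin{lemma}\label{lem:amortize}
Let $U_1,\dots,U_N$ be diagonal queries and $V_1,\dots,V_N$ free unitaries on a Hilbert space $\mathsf H$. Fix weights $a_j\in(0,1]$ independent of $f$, and an integer $K\ge1$. There is a quantum channel with $O(K)$ queries that has the following property. For any unit vectors $\chi_0,\dots,\chi_N\in\mathsf H$, it maps $\proj{\chi_0}$ to a state within trace distance $2\sqrt{W/K}+\eta\sqrt K$ of $\proj{\chi_N}$, where
\begin{align}
W:=\sum_{j=1}^N\Big(a_j+\frac{\|(U_j-I)\chi_{j-1}\|^2}{a_j}\Big),\qquad
\eta:=\sum_{j=1}^N\|V_jU_j\chi_{j-1}-\chi_j\| .
\end{align}
The channel does not depend on the vectors $\chi_j$.
\end{lemma}
\begin{proof}
Put $r_j:=1-a_j$ and $s_j:=(1-r_j^2)^{1/2}$, so that $s_j^2\ge a_j$. Define
\[
B_j:=(U_j-r_j)(I-r_jU_j)^{-1},\qquad w_j:=s_j^{-1}(I-r_jU_j)\chi_{j-1}.
\]
The map $z\mapsto(z-r_j)/(1-r_jz)$ preserves the unit circle, so $B_j$ is also a diagonal query. Moreover,
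\[
\|w_j\|^2=s_j^{-2}\big(a_j^2+r_j\|(U_j-I)\chi_{j-1}\|^2\big),
\]
so $w:=(w_1,\dots,w_N)$ satisfies $\|w\|^2\le W$. Since $B_jw_j=s_j^{-1}(U_j-r_j)\chi_{j-1}$, we have
\begin{align}\label{eq:splitter}
\begin{pmatrix}r_j&s_j\\ s_j&-r_j\end{pmatrix}
\begin{pmatrix}\chi_{j-1}\\ B_jw_j\end{pmatrix}
=\begin{pmatrix}U_j\chi_{j-1}\\ w_j\end{pmatrix}.
\end{align}

Define a unitary $\mathcal T$ on $\mathsf H\oplus\mathsf H^{\oplus N}$, with summands numbered $0,\dots,N$. It first applies $I\oplus B_1\oplus\cdots\oplus B_N$. This takes $O(1)$ queries in total, because the register that labels the summand can control which points are queried. Then, for $j=1,\dots,N$, it applies the orthogonal matrix in \eqref{eq:splitter} to summands $0$ and $j$, followed by $V_j$ on summand $0$. These operations are free. By \eqref{eq:splitter} and the triangle inequality,
\begin{align}\label{eq:transduce}
\|\mathcal T(\chi_0\oplus w)-\chi_N\oplus w\|\le\eta .
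\end{align}

The channel works in $\mathsf H^{\oplus K}\oplus\mathsf H^{\oplus N}=\mathbb C^{K+N}\otimes\mathsf H$. It attaches a label register to form $K^{-1/2}(\chi_0,\dots,\chi_0)\oplus0$. For $k=1,\dots,K$, it applies $\mathcal T$ to the $k$th summand together with the last $N$ summands. It then discards the label.

Suppose the last $N$ summands initially held $w/\sqrt K$. By \eqref{eq:transduce}, the final vector would then be within $K\cdot\eta/\sqrt K$ of $K^{-1/2}(\chi_N,\dots,\chi_N)\oplus w/\sqrt K$. Removing $w/\sqrt K$ from both the input and the target adds at most $2\sqrt{W/K}$ to the error.
\end{proof}

\subsection{Simulating one block of the flow}
Set
\begin{align}\label{eq:tau}
\tau:=\frac1{2\lceil d^{1/4}\rceil},\qquad\Delta:=\frac\tau M,
\end{align}
where the integer $M$ will be chosen later. A round consists of $\lceil d^{1/4}\rceil$ blocks of duration $\tau$, and $\tau^4d\le1/16$. Let $S$ be the volume-preserving Euler step
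\[
S(x,v):=(x+\Delta v',v'),\qquad v':=v-\Delta\nabla f(x).
\]
For $0\le j\le M$, define
\begin{align}\label{eq:center}
c_j(x,v):=\nabla f\big(x-j\Delta v-\theta_j\nabla f(x)\big),\qquad\theta_j:=\tbinom j2\Delta^2\le\tau^2/2 .
\end{align}
This is an estimate of the gradient $j$ steps ago, computed from the current position and momentum. The extra register $g$ starts in the state $\phi$, the square root of the density of $\N(0,\tau^2I)$.

\begin{algorithm}[ht]
\KwInput{Registers $x,v$, and a register $g$ in the state $\phi$}
$g\gets g+c_0(x,v)$\tcc*{load}
\For{$j\gets0,\dots,M-1$}{
$v\gets v-\Delta(\nabla f(x)-g)$\tcc*{kick}
$v\gets v-\Delta g$, then $x\gets x+\Delta v$\tcc*{free motion}
$g\gets g+c_{j+1}(x,v)-c_j(S^{-1}(x,v))$\tcc*{recenter}
}
$g\gets g-c_M(x,v)$\tcc*{unload}
\caption{\textsc{FlowBlock} (before amortization)}\label{alg:block}
\end{algorithm}

In Algorithm~\ref{alg:block}, every operation other than the free motion is a shear that uses $O(1)$ gradients, and hence is a diagonal query. Let $\psi_j$ be the state of exact coherent HMC at time $j\Delta$ within the block. It has the form \eqref{eq:form}. We compare the circuit with the reference states
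\begin{align}
\Psi_j(x,v,g):=\psi_j(x,v)\,\phi\big(g-c_j(x,v)\big).
\end{align}
Loading maps $\psi_0\otimes\phi$ to $\Psi_0$, and unloading maps $\Psi_M$ to $\psi_M\otimes\phi$. The kick and the free motion together apply $S$ to $(x,v)$, so they map $\Psi_j$ to
\[
\Psi_j':=(\psi_j\circ S^{-1})\,\phi(g-c_j\circ S^{-1}).
\]
Recentering maps $\Psi_j'$ to $(\psi_j\circ S^{-1})\,\phi(g-c_{j+1})$. The distance from this vector to $\Psi_{j+1}$ is $\|\psi_j\circ S^{-1}-\psi_{j+1}\|$, and this is the only discrepancy.

The next lemma is the source of the exponent $1/4$.

\begin{lemma}[The corrections are small]\label{lem:small}
Let $U_{\mathrm{kick}}$ and $U_{\mathrm{rec}}$ be the kick and the recentering in iteration $j$. Then
\[
\E_\xi\|(U_{\mathrm{kick}}-I)\Psi_j\|^2\le M^{-2}\qquad\text{and}\qquad\|(U_{\mathrm{rec}}-I)\Psi_j'\|^2\le M^{-2}.
\]
\end{lemma}
\begin{proof}
\emph{The kick.} Let $b:=\nabla f(x)-g$. As a function of the registers $(x,v,g)$, it does not depend on $v$. The kick translates $v$ by $-\Delta b$, and translations preserve the norm, so
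\begin{align}\label{eq:kick}
\|(U_{\mathrm{kick}}-I)\Psi_j\|\le\Delta\,\|b\cdot\nabla_v\Psi_j\| .
\end{align}
Under the probability density $|\Psi_j|^2$, we have $g=c_j(x,v)+\tau z$, where $x\sim\rho$, $v\sim\gamma$ and $z\sim\gamma$ are independent. Put
\[
u:=\nabla f(x)-c_j(x,v),\qquad J:=\partial_vu=-\partial_vc_j .
\]
Then $b=u-\tau z$. The matrix $J$ is $j\Delta$ times a Hessian of $f$, so it is symmetric and $\|J\|\le\tau$. By Fact~\ref{fact:moments},
\[
\E|u|^2\le\E|j\Delta v+\theta_j\nabla f(x)|^2\le2\tau^2d,\qquad\E|b|^2\le3\tau^2d .
\]
Differentiating $\Psi_j$ in $v$ with $x$ and $g$ fixed gives
\begin{align}\label{eq:logder}
\frac{b\cdot\nabla_v\Psi_j}{\Psi_j}=-\frac R2+i\,\xi\cdot(\partial_v\Gamma)b,\qquad R:=(u-\tau z)\cdot(v+\tau^{-1}Jz).
\end{align}
The terms $u\cdot v$ and $z\cdot Jz$ in $R$ can each be as large as $\tau d$. However, both are close to $\tr J$, and they have opposite signs:
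\[
R=(u\cdot v-\tr J)-(z\cdot Jz-\tr J)-\tau\,z\cdot v+\tau^{-1}z\cdot Ju .
\]
By \eqref{eq:div}, applied with $x$ fixed, the first term has second moment at most $3\tau^2d$. Since $z$ is independent of $(x,v)$, the other three have second moments
\[
2\,\E\tr(J^2)\le2\tau^2d,\qquad\tau^2d,\qquad\tau^{-2}\,\E|Ju|^2\le2\tau^2d .
\]
Hence $\E R^2\le4(3+2+1+2)\tau^2d=32\tau^2d$.

The vector $\xi$ is independent of $(x,v,z)$ and $\Gamma$ does not depend on it. So the imaginary part of \eqref{eq:logder} has second moment $\frac\mu4\E|(\partial_v\Gamma)b|^2\le\E|b|^2\le3\tau^2d$. By \eqref{eq:kick},
\[
\E_\xi\|(U_{\mathrm{kick}}-I)\Psi_j\|^2\le11\Delta^2\tau^2d=11\tau^4d/M^2\le M^{-2}.
\]

\emph{The recentering.} Let $(x',v')=S(x,v)$. Using $\theta_{j+1}=\theta_j+j\Delta^2$, we find
\[
\big(x'-(j+1)\Delta v'-\theta_{j+1}\nabla f(x')\big)-\big(x-j\Delta v-\theta_j\nabla f(x)\big)=\theta_{j+1}\big(\nabla f(x)-\nabla f(x')\big).
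\]
Thus the shift $e:=c_{j+1}(x',v')-c_j(x,v)$ satisfies $|e|\le\frac12\tau^2\Delta|v'|$. For the Gaussian packet,
\[
\|\phi(\cdot-e)-\phi\|^2=2-2\exp(-|e|^2/8\tau^2)\le|e|^2/(4\tau^2).
\]
Under $|\Psi_j'|^2$, the pair $(x,v)=S^{-1}(x',v')$ has density $\rho\gamma$, so $\E|v'|^2\le2d$. Therefore
\[
\|(U_{\mathrm{rec}}-I)\Psi_j'\|^2\le\tau^2\Delta^2d/8\le M^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}[Discretization error]\label{lem:defect}
We have $\E_\xi\|\psi_j\circ S^{-1}-\psi_{j+1}\|\le Cd\Delta^2$.
\end{lemma}
\begin{proof}
Write $\omega=(x,v)$, $\mathcal H(\omega):=f(x)+|v|^2/2$, $p:=\rho\gamma\propto e^{-\mathcal H}$, and $G:=|\nabla\mathcal H|$. The vector field of the flow is $1$-Lipschitz and has norm $G$. Both $\Phi_\Delta\omega$ and $S\omega$ are within $\Delta^2G(\omega)$ of $\omega+\Delta(v,-\nabla f(x))$. Since $G$ is $1$-Lipschitz and $\mathcal H\circ\Phi_\Delta=\mathcal H$, it follows that
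\begin{align}\label{eq:local}
|\Phi_\Delta\omega-S\omega|\le2\Delta^2G(\omega),\qquad|\mathcal H(S\omega)-\mathcal H(\omega)|\le C\Delta^2G(\omega)^2 .
\end{align}
The formula $S^{-1}(x',v')=(x'-\Delta v',\,v'+\Delta\nabla f(x'-\Delta v'))$ also gives $G(\omega)\le CG(S\omega)$.

Write $\psi_{j+1}=e^{i\xi\cdot\Gamma}\sqrt p$ as in \eqref{eq:form}, so that $\psi_j=e^{i\xi\cdot\Gamma\circ\Phi_\Delta}\sqrt p$. Composition with $S$ preserves the norm, and hence
\[
\|\psi_j\circ S^{-1}-\psi_{j+1}\|\le\big\|\sqrt p\;\xi\cdot(\Gamma\circ\Phi_\Delta-\Gamma\circ S)\big\|+\big\|\sqrt p-\sqrt{p\circ S}\big\| .
\]
By \eqref{eq:local}, the first term has mean square at most $4\Delta^4\,\E_pG^2$. For the second, use $(\sqrt s-\sqrt t)^2\le\frac14(s+t)\log^2(s/t)$. Together with \eqref{eq:local} and $G\le C\,G\circ S$, this bounds its square by $C\Delta^4\,\E_pG^4$. Fact~\ref{fact:moments}, applied to $\mathcal H$, completes the proof.
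\end{proof}

\subsection{Undoing one Gaussian measurement}

\begin{theorem}\label{thm:stage}
Let $f$ satisfy \eqref{eq:class}, let $\sigma_\rho$ be as in \eqref{eq:dephased}, and let $\delta\in(0,1/2)$. There is a quantum channel $\mathcal C$, using $O(\kappa d^{1/4}\delta^{-2}\log(d/\delta))$ gradient queries, such that $D(\mathcal C(\sigma_\rho),\proj\rho)\le\delta$.
\end{theorem}
\begin{proof}
Rescale so that $L=1$. This preserves the form of \eqref{eq:dephased}. Let $n:=\lceil32\kappa\log(d/\delta^2)\rceil$ and $B:=n\lceil d^{1/4}\rceil$. Append $n$ momentum registers in the state $\sqrt\gamma$ and the register $g$ in the state $\phi$. Concatenate the $B$ copies of Algorithm~\ref{alg:block} that make up $n$ rounds. The channel $\mathcal C$ applies Lemma~\ref{lem:amortize} to this whole sequence and then discards everything except the position.

Give weight $1$ to each load and unload, and weight $1/M$ to each kick and recentering. On input $\psi_\xi^{(0)}$, take the vectors $\chi_j$ to be the reference states
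\[
\psi_0\otimes\phi,\ \Psi_0,\ \Psi_0',\ \Psi_1,\ \Psi_1',\ \dots,\ \Psi_M,\ \psi_M\otimes\phi
\]
of the successive blocks. The last of these is $\psi_\xi^{(n)}\otimes\phi$. Each load or unload contributes at most $5$ to $W$. By Lemma~\ref{lem:small}, each of the $2M$ corrections in a block contributes at most $2/M$ on average. With Lemma~\ref{lem:defect}, we obtain
\[
\E_\xi W\le14B,\qquad\E_\xi\eta\le BM\cdot Cd\Delta^2\le CBd/M .
\]
The first bound does not depend on $M$. Choose $K:=\lceil896B/\delta^2\rceil$, and then choose $M$ so large that $CBd\sqrt K/M\le\delta/4$. Then
\[
\E_\xi\big[2\sqrt{W/K}+\eta\sqrt K\big]\le\delta/2 .
\]
By convexity of the trace distance, $\mathcal C(\sigma_\rho)$ is within $\delta/2$ of the output of $n$ exact rounds. By Lemma~\ref{lem:ideal}, that output is within $\delta/2$ of $\proj\rho$. The number of queries is $O(K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convert}}
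Algorithm~\ref{alg:convert} is a channel applied to $X$, so an error of $\beta$ in the law of $X$ changes its output by at most $\beta$. We may therefore assume $X\sim\rho$.

For $0\le k\le\ell$, let $\nu_k\propto e^{-f_k}$ be the conditional density of $X$ given $Y_{<k}:=(Y_0,\dots,Y_{k-1})$. Thus $\nu_0=\rho$. Since $\sum_{i<k}m_i=m_k-\mu$, we have, for $k<\ell$,
\[
m_kI\preceq\nabla^2f_k\preceq(L+m_k-\mu)I\preceq\kappa m_kI .
\]
A gradient of $f_k$ costs one gradient of $f$. The channel $\mathcal C_k$ applied in iteration $k$ depends on the observations only through $Y_{<k}$. By Lemma~\ref{lem:dephase} and Theorem~\ref{thm:stage}, both applied to $f_k$ with $m_k$ in place of $\mu$,
\begin{align}\label{eq:onestage}
D\Big(\mathcal C_k\big(\E\big[\proj{\nu_{k+1}}\,\big|\,Y_{<k}\big]\big),\ \proj{\nu_k}\Big)\le\frac\delta{2\ell}.
\end{align}

Let $\sigma_\ell:=\proj q$ and $\sigma_k:=\mathcal C_k(\E[\sigma_{k+1}\mid Y_{<k}])$. Then $\sigma_k$ is the state after iteration $k$, conditioned on $Y_{<k}$, and $\sigma_0$ is the output. Put $e_k:=\E\,D(\sigma_k,\proj{\nu_k})$. The trace distance is convex and contracts under channels, so \eqref{eq:onestage} gives $e_k\le e_{k+1}+\delta/(2\ell)$.

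It remains to bound $e_\ell$. The Gaussian $q$ has precision $\lambda:=(2^\ell-1)\mu\ge2Ld/\delta^2$, and $\nu_\ell\propto e^{-f}q$. The Gaussian log-Sobolev inequality gives
\[
\|\sqrt{\nu_\ell}-\sqrt q\|^2\le\KL(\nu_\ell\|q)\le\frac1{2\lambda}\,\E_{\nu_\ell}|\nabla f|^2 .
\]
Averaged over the observations, the right side is $\E_\rho|\nabla f|^2/(2\lambda)\le Ld/(2\lambda)\le\delta^2/4$. Hence $e_\ell\le\delta/2$ and $e_0\le\delta$.

There are $\ell=O(\log(2\kappa d/\delta))$ iterations, each using $O(\kappa d^{1/4}\ell^2\delta^{-2}\log(2\ell d/\delta))$ queries. This gives the stated bound.\qed

\section{Quantum Algorithm for High-Accuracy Preparation: Details}\label{app:main}

We again take $L=1$. We use two standard constructions.

\begin{fact}[\cite{GSLW19}]\label{fact:qsvt}
Let $U$ be a unitary, and let $\Pi_{\mathrm{in}},\Pi_{\mathrm{out}}$ be projectors. Each construction below uses $U$, $U^\dagger$, and operations controlled on the projectors.
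\begin{enumerate}[label=(\roman*),nosep]
\item Suppose $\Pi_{\mathrm{in}}=\proj\chi$ and $\Pi_{\mathrm{out}}U\chi=a\chi'$ with $\|\chi'\|=1$ and $a\ge1/10$. A circuit with $O(\log(1/\zeta))$ uses, independent of $a$, maps $\chi$ to within distance $\zeta$ of the vector $\chi'$.
\item Let $A=\Pi_{\mathrm{out}}U\Pi_{\mathrm{in}}$, and let $Q$ be a real polynomial of degree $k$ with $|Q|\le1$ on $[0,1]$. With $O(k)$ uses, one can perform a measurement on the range of $\Pi_{\mathrm{in}}$ whose accepting outcome has Kraus operator $Q(A^\dagger A)$.
\end{enumerate}
\end{fact}

\subsection{Preparing the conditional states}
Fix $\zeta\in(0,1/2)$, and for a sufficiently large constant $C_0$ set
\begin{align}
\Lambda:=C_0\log(1/\zeta),\qquad h:=\frac1{4\Lambda\sqrt d}.
\end{align}
Recall that $\rho_y\propto\exp(-f(x)-|x-y|^2/2h)$. Call $y$ \emph{good} if $|\nabla f(y)|\le2\sqrt d/\zeta$.

\begin{lemma}\label{lem:local}
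There is a unitary controlled on $y$, using $O(\log(d/\zeta))$ queries, that for every good $y$ maps $\sqrt\gamma\otimes\chi$ to within distance $\zeta$ of $\sqrt{\rho_y}\otimes\chi$. Here $\chi$ is a fixed ancilla state independent of $y$ and $f$.
\end{lemma}
\begin{proof}
The map $x\mapsto y-h\nabla f(x)$ contracts by the factor $h\le1/8$. Iterating it $O(\log(d/\zeta))$ times from a good $y$ gives a point $x_y$ with $|x_y-y+h\nabla f(x_y)|\le h^{3/2}$. In the variable $z=(x-x_y)/\sqrt h$, the density $\rho_y$ becomes $\nu\propto e^{-r}\gamma$, where
\[
r(z):=f(x_y+\sqrt hz)+(x_y-y)\cdot z/\sqrt h,\qquad|\nabla r(z)|\le h(1+|z|).
\]
It suffices to prepare $\sqrt\nu$ and then change variables.

Let $\bar r:=r-\E_\gamma r$. For $|\lambda|\le\Lambda$, inequality \eqref{eq:pisier} gives
\[
\E_\gamma e^{\lambda\bar r}\le\E_\gamma e^{(1+|z|^2)/(6d)}\le2 .
\]
So the set $E:=\{|\bar r|>1\}$ has $\gamma(E)\le4e^{-\Lambda}$. Since $\E_\gamma e^{-\bar r}\ge1$, the Cauchy--Schwarz inequality gives $\nu(E)\le3e^{-\Lambda/2}$.

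We do not know $\E_\gamma r$, so we compare with a second register $z'$ in the state $\sqrt\gamma$. Rotate a flag qubit so that it is marked with amplitude
\[
\alpha(z,z'):=\min\big\{1,\ e^{(r(z')-r(z))/2-1}\big\}.
\]
Fix $z'\notin E$. Without the truncation at $1$, the marked component $\alpha(\cdot,z')\sqrt\gamma$ would equal $a\sqrt\nu$, with
\[
a=e^{\bar r(z')/2-1}(\E_\gamma e^{-\bar r})^{1/2}\ge e^{-3/2}.
\]
The truncation is active only for $z\in E$, so it changes this vector by at most $a\sqrt{\nu(E)}$. Apply Fact~\ref{fact:qsvt}(i) with error $\zeta/2$ to the register $z$ and the flag, and reset the flag. For each $z'\notin E$, the result is within $\zeta/2+O(e^{-\Lambda/4})$ of $\sqrt\nu$, which does not depend on $z'$. The values $z'\in E$ add at most $2\sqrt{\gamma(E)}$ to the error. For large $C_0$ the total error is at most $\zeta$, with $z'$ returned to the state $\sqrt\gamma$. The point $x_y$ is computed once at the start and uncomputed at the end.
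\end{proof}

\subsection{Projecting onto the qsample}

\begin{theorem}\label{thm:project}
Let $f$ satisfy \eqref{eq:class} and let $\epsilon\in(0,1/2)$. There is a measurement, using $\tO(\kappa^{1/2}d^{1/4})$ queries to the oracles \eqref{eq:oracles}, whose accepting outcome has a single Kraus operator $\widetilde\Pi$ with $\|\widetilde\Pi-\proj\rho\|\le\epsilon$.
\end{theorem}
\begin{proof}
Let $X\sim\rho$ and $Y\sim\N(X,hI)$. Write $\gamma_h$ for the density of $\N(0,hI)$, and define two isometries from $L^2(\R^d)$ to $L^2(\R^{2d})$ by
\[
(T_1\psi)(x,y):=\psi(x)\sqrt{\gamma_h(y-x)},\qquad(T_2\psi)(x,y):=\psi(y)\sqrt{\rho_y(x)} .
\]
The contraction $A:=T_2^\dagger T_1$ maps $u\sqrt\rho$ to $\E[u(X)\mid Y=y]\sqrt{\rho*\gamma_h}$. Thus $A^\dagger A$ is the Markov operator of the proximal sampler, conjugated by $\sqrt\rho$. It fixes $\ket\rho$. By the $\chi^2$ bound in Lemma~\ref{lem:prox}, its norm on the orthogonal complement is at most $s:=(1+\mu h)^{-1}$.

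Let $P$ be multiplication by the indicator of the good $y$. It can be measured with $O(1)$ queries. The isometry $T_1$ is free, and Lemma~\ref{lem:local} implements $T_2P$ to error $\zeta$. So with $O(\log(d/\zeta))$ queries we obtain an operator $\widetilde A$ of the form required by Fact~\ref{fact:qsvt}(ii), with $\|\widetilde A-PA\|\le\zeta$.

Let $B:=A^\dagger PA$, $\Pi:=\proj\rho$, and $\Pi^\perp:=I-\Pi$. Since $\E|\nabla f(Y)|^2\le4d$, the point $Y$ fails to be good with probability at most $\zeta^2$. Hence $\|(B-I)\ket\rho\|\le\|(I-P)A\ket\rho\|\le\zeta$. The operator $B_0:=\Pi+\Pi^\perp B\Pi^\perp$ satisfies
\[
B-B_0=(B-I)\Pi+\Pi(B-I)\Pi^\perp,
\]
so $\|\widetilde A^\dagger\widetilde A-B_0\|\le4\zeta$. Also $0\preceq\Pi^\perp B\Pi^\perp\preceq sI$, because $B\preceq A^\dagger A$.

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and set
\[
Q(t):=\frac{\mathsf T_k(2t/s-1)}{\mathsf T_k(2/s-1)} .
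\]
Then $|Q|\le1$ on $[0,1]$ and $Q(1)=1$. For some $k=O((\mu h)^{-1/2}\log(1/\epsilon))$, we also have $|Q|\le\epsilon/2$ on $[0,s]$, and so $\|Q(B_0)-\Pi\|\le\epsilon/2$.

The coefficients of $Q$ in the basis $\mathsf T_j(2t-1)$ have absolute value at most $2$. For self-adjoint contractions, $\|\mathsf T_j(H)-\mathsf T_j(H')\|\le j^2\|H-H'\|$. Therefore $\widetilde\Pi:=Q(\widetilde A^\dagger\widetilde A)$ satisfies
\[
\|\widetilde\Pi-\Pi\|\le\epsilon/2+Ck^3\zeta .
\]
Since $k=O(\kappa^{1/2}d^{1/4}\log^{1/2}(1/\zeta)\log(1/\epsilon))$, taking $\zeta$ to be a sufficiently large constant power of $\epsilon/(2\kappa d)$ makes the right side at most $\epsilon$. By Fact~\ref{fact:qsvt}(ii), the measurement uses $O(k\log(d/\zeta))$ queries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Consider one trial of Algorithm~\ref{alg:main}. By Lemma~\ref{lem:classical} and Theorem~\ref{thm:convert}, the state $\sigma$ before the measurement satisfies $D(\sigma,\proj\rho)\le1/2$. Hence $F:=\langle\rho|\sigma|\rho\rangle\ge1/2$.

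Apply Theorem~\ref{thm:project} with error $\epsilon':=\epsilon/16$. Since $\widetilde\Pi$ is a contraction,
\[
\big\|\widetilde\Pi\sigma\widetilde\Pi^\dagger-F\proj\rho\big\|_1\le2\epsilon' .
\]
So the trial accepts with probability at least $1/2-2\epsilon'\ge1/4$. Conditioned on acceptance, its state is within trace distance $2\epsilon'/F\le\epsilon/4$ of $\proj\rho$. The probability that all $O(\log(1/\epsilon))$ independent trials reject is at most $\epsilon/2$, so the output is within trace distance $\epsilon$ of $\proj\rho$.

Each trial uses $\tO(\kappa d^{1/4})$ queries for the classical sample, $\tO(\kappa d^{1/4})$ for the conversion, and $\tO(\kappa^{1/2}d^{1/4})$ for the measurement. The total is $\kappa d^{1/4}\log^{O(1)}(2\kappa d/\epsilon)$.\qed

\end{document}
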